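# On the existence and nonexistence of exact penalties for stochastic mathematical programs with equilibrium constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Evgrafov and Patriksson proved that a stochastic mathematical program with equilibrium constraints (SMPEC) can be solved in the limit by adding to its objective a growing multiple of the expectation of a Carathéodory penalty function. We show that, in general, no choice of this function makes a finite multiple sufficient. Our example is a stochastic bilevel linear program with three upper-level variables, one uniform random parameter, and a unique, sharp optimal upper-level decision. Each of its finite discretizations is exactly penalized by the gap function.

Under measurability and boundedness assumptions, we also give a sufficient condition for the existence of an exact penalty. It is necessary when the unpenalized constraints have compact slices that vary continuously over a closed set of upper-level decisions. An exact penalty then exists whenever the distribution is discrete, the lower-level solution is unique, or the scenario costs are convex. Among polyhedral problems with finitely many optimal upper-level decisions, a counterexample needs both three upper-level variables and random matrices.

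**Keywords:** Bilevel programming, equilibrium constraints, stochastic programming, exact penalization, almost sure constraints.

## 1 Introduction

An exact penalty turns a hierarchical optimization problem into a one-level problem without changing its optimal value. We ask when this is possible for the SMPEC model of Refs. 1, 2.

Throughout, the probability space $(\Omega,\mathfrak S,\mathrm P)$ is complete. The variables are $x\in\mathbb R^n$ and a measurable $\boldsymbol\xi:\Omega\to\mathbb R^m$, and the problem is

$$
\min\ \mathrm E[f(x,\boldsymbol\xi(\omega),\omega)]\quad\text{s.t.}\quad (x,\boldsymbol\xi(\omega))\in\mathcal Z(\omega),\quad \boldsymbol\xi(\omega)\in\mathcal S(x,\omega),\quad\text{P-a.s.}\tag{$\mathcal P$}
$$

Here $\mathcal Z(\omega)$ describes the upper-level constraints, and

$$
\mathcal S(x,\omega):=\{\xi\mid -T(x,\xi,\omega)\in N_{\mathcal Y(x,\omega)}(\xi)\}\tag{1}
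$$

is the solution set of a variational inequality. Put $\mathcal F_\omega:=\mathcal Z(\omega)\cap\operatorname{gr}\mathcal S(\cdot,\omega)$.

A *penalty* is a function $G\ge0$ that is Carathéodory (continuous in $(x,\xi)$, measurable in $\omega$) and whose zero set in $\mathcal Z(\omega)$ is $\mathcal F_\omega$ for almost every $\omega$. It defines the problem

$$
\min\ \mathrm E[f(x,\boldsymbol\xi(\omega),\omega)+\mu G(x,\boldsymbol\xi(\omega),\omega)]\quad\text{s.t.}\quad (x,\boldsymbol\xi(\omega))\in\mathcal Z(\omega),\quad\text{P-a.s.}\tag{$\mathcal P_\mu$}
$$

We call $G$ *exact* if $\operatorname{val}(\mathcal P_\mu)=\operatorname{val}(\mathcal P)$ for some finite $\mu$. If $G$ is not exact, then no optimal solution of any $(\mathcal P_\mu)$ satisfies the equilibrium constraint.

Theorem 5.1 in Ref. 1 shows that $\operatorname{val}(\mathcal P_\mu)\to\operatorname{val}(\mathcal P)$ as $\mu\to\infty$. Example 5.1 there gives one penalty that is exact in each scenario but not for the stochastic problem. That failure can be repaired by changing the penalty (Remark 4.1 below). The question remains whether such a repair is always possible.

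Exactness is well studied for deterministic bilevel problems (Refs. 3–5) and for finite scenario trees (Ref. 6). Sufficient conditions for specific penalties are known for one-stage stochastic complementarity constraints (Ref. 7), expectation constraints (Ref. 8), and nonsmooth two-stage programs (Ref. 9, the closest to our setting). In convex problems, almost sure constraints can require singular multipliers (Ref. 10). To our knowledge, no earlier result excludes all penalties at once or characterizes when some exact penalty exists.

Section 2 states the standing assumptions. Section 3 proves a criterion for the existence of an exact penalty, which involves only feasible, nearly optimal decisions. Section 4 verifies it for several classes of problems, including the structural optimization problem of Ref. 1, without constraint qualifications. Section 5 constructs problems with no exact penalty, so the limit in Theorem 5.1 in Ref. 1 cannot be avoided. The proof of the main example, Theorem 5.1, does not depend on sections 3 and 4.

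## 2 Scenario costs

The following assumptions are in force throughout.

- **(A1)** The mapping $\omega\mapsto\mathcal F_\omega$ is measurable, and $\mathcal F_\omega\cap(K\times\mathbb R^m)$ is compact for every compact $K\subset\mathbb R^n$.
- **(A2)** The function $f$ is Carathéodory, and $f\ge\ell(\omega)$ on $\mathcal Z(\omega)$ for an integrable $\ell$.
- **(A3)** The value $v^*:=\operatorname{val}(\mathcal P)$ is finite, and the set $X^*$ of optimal upper-level decisions is nonempty and bounded.

In the proofs of sections 2–4 we subtract $\ell$ and assume that $f\ge0$ on $\mathcal Z(\omega)$. Define the scenario cost and the expected cost by

$$
Q(x,\omega):=\min\{f(x,\xi,\omega)\mid (x,\xi)\in\mathcal F_\omega\},\qquad v(x):=\mathrm E[Q(x)],
$$

where $\min\emptyset=+\infty$ and $Q(x)$ stands for the random variable $Q(x,\cdot)$.

By (A1), $Q(\cdot,\omega)$ is lower semicontinuous (l.s.c.) and has a closed domain $D(\omega)$. Its infima over open or closed sets are measurable, and minimizers can be selected measurably (Theorem 14.37 and Proposition 14.47 in Ref. 11). Hence $v$ is l.s.c., $v^*=\min v$, and $X^*=\operatorname{argmin}v$ is compact.

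Let $d(x):=\operatorname{dist}(x,X^*)$, fix a nearest point $\pi(x)\in X^*$, and put

$$
\Delta(x):=Q(x)-Q(\pi(x)),\qquad\text{so that}\qquad \mathrm E[\Delta(x)]=v(x)-v^*.
$$

We write $u_\pm:=\max\{\pm u,0\}$.

**Lemma 2.1 (Convergence in the mean).**

1. *If $x_k\to y$ and $v(x_k)\to v(y)<\infty$, then $Q(x_k)\to Q(y)$ in $L^1$.*
2. *The quantity $\eta(r):=\sup\{\mathrm E[\Delta(x)_-]\mid d(x)\le r\}$ tends to $0$ as $r\to0$.*

*Proof.* If $x_k\to y$ and $v(y)<\infty$, then lower semicontinuity and dominated convergence give $\mathrm E[(Q(y)-Q(x_k))_+]\to0$. The identity $|u|=u+2u_-$ now yields claim 1.

For claim 2, let $d(x_k)\to0$. Passing to a subsequence, we may assume that $x_k$ and $\pi(x_k)$ converge to some $y\in X^*$. Then

$$
\Delta(x_k)_-\le (Q(y)-Q(x_k))_++|Q(\pi(x_k))-Q(y)|,
$$

and both terms tend to zero in $L^1$. □

## 3 Existence of exact penalties

Let $X_\delta:=\{x\mid d(x)\le\delta,\ v(x)\le v^*+\delta\}$. Our criterion has two parts.

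- **(C1)** For almost every $\omega$, the restriction of $Q(\cdot,\omega)$ to $X^*$ is finite and continuous.
- **(C2)** For every $\varepsilon>0$ there are $\delta>0$ and an event $A$ with $\mathrm P(A)\le\varepsilon$ such that
$$
\mathrm E[\mathbf 1_{\Omega\setminus A}\,(\Delta(x)-\varepsilon)_+]\le v(x)-v^*\qquad\text{for all }x\in X_\delta.
$$

Let $\Delta^{\varepsilon,A}(x)$ equal $\Delta(x)$ on $A$ and $\min\{\Delta(x),\varepsilon\}$ off $A$. The inequality in (C2) is then $\mathrm E[\Delta^{\varepsilon,A}(x)]\ge0$. It says that $X^*$ remains optimal within $X_\delta$ when cost increases are capped at $\varepsilon$ outside a rare event.

The converse needs a restriction on $\mathcal Z$, since every penalty is exact if $\mathcal Z(\omega)=\mathcal F_\omega$. We call $\mathcal Z$ *regular* if it is measurable and, for almost every $\omega$, the mapping $x\mapsto\mathcal Z_x(\omega):=\{\xi\mid(x,\xi)\in\mathcal Z(\omega)\}$ has a closed domain, on which it is compact-valued and Hausdorff continuous. Examples are measurable products of a closed set and a compact set, and measurable convex polyhedra with bounded slices (Ref. 12).

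**Theorem 3.1 (Existence of exact penalties).** *Assume (A1)–(A3).*

1. *If (C1) and (C2) hold, then there is a penalty such that, for every $\mu\ge1$, the problems $(\mathcal P_\mu)$ and $(\mathcal P)$ have the same value and the same optimal solutions. The penalty has finite expectation at every feasible point of $(\mathcal P_\mu)$.*
2. *If $\mathcal Z$ is regular and an exact penalty exists, then (C1) and (C2) hold.*

Both directions concern continuous minorants of $Q$ whose expectation stays above $v^*$. For two scenarios, constructing one amounts to inserting a continuous function between two semicontinuous ones, as in the Hahn–Katětov–Tong theorem (Ref. 13). Our partition of unity is modeled on Dugundji's extension theorem (Ref. 14). We first prove two lemmas.

**Lemma 3.1 (Continuous minorants).** *Let $q:\operatorname{dom}v\times\Omega\to\mathbb R$ be Carathéodory. Suppose that $q(\cdot,\omega)\le Q(\cdot,\omega)$ on $\operatorname{dom}v$ for almost every $\omega$, and that $\mathrm E[q(x)]\ge v^*$ for all $x\in\operatorname{dom}v$. Then, almost surely, $q=Q$ throughout $X^*$, and (C1) and (C2) hold.*

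*Proof.* For each $y\in X^*$, comparing expectations gives $q(y)=Q(y)$ a.s. Outside one null set this holds on a countable dense subset of $X^*$. If points $y_j$ of that subset converge to $y$, then

$$
Q(y,\omega)\le\liminf_j Q(y_j,\omega)=q(y,\omega)\le Q(y,\omega).
$$

This proves the equality and (C1).

Let $m_\delta(\omega)$ be the supremum of $|q(x,\omega)-q(y,\omega)|$ over $x\in\operatorname{dom}v$ and $y\in X^*$ with $|x-y|\le\delta$. It is measurable by separability, and it tends to zero with $\delta$ because $X^*$ is compact. Choose $\delta$ so that $A:=\{m_\delta>\varepsilon\}$ has probability at most $\varepsilon$. For $x\in X_\delta$, almost surely off $A$,

$$
q(x)\le\min\{Q(x),Q(\pi(x))+\varepsilon\}=Q(x)-(\Delta(x)-\varepsilon)_+.
$$

On $A$ we use $q(x)\le Q(x)$. Integrating and using $\mathrm E[q(x)]\ge v^*$ gives (C2). □

The second lemma extends (C2) to all nearby decisions, including infeasible ones.

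**Lemma 3.2 (Capping).** *If (C2) holds, then for every $\varepsilon>0$ there are $r>0$ and an event $A$ with $\mathrm P(A)\le\varepsilon$ such that $\mathrm E[\Delta^{\varepsilon,A}(x)]\in(0,+\infty]$ whenever $0<d(x)\le r$.*

*Proof.* We take for $A$ the union of four events, each of probability at most $\varepsilon/4$.

- Apply (C2) with $\varepsilon/4$ to obtain $\delta$ and an event $A'$.
- The function $M(\omega):=\max\{f(x,\xi,\omega)\mid(x,\xi)\in\mathcal F_\omega,\ d(x)\le1\}$ is measurable and a.s. finite. Include $\{M>M_0\}$, for a sufficiently large $M_0\ge\varepsilon$.
- Include all but finitely many atoms of $\mathrm P$. Let $p>0$ be a lower bound for the masses of the remaining atoms.
- Enumerate the balls with rational centers and radii as $B_1,B_2,\dots$, and put $I_j:=\{\omega\mid D(\omega)\cap B_j=\emptyset\}$. Whenever $I_j$ meets the nonatomic part of $\Omega$ in positive measure, include a subevent of $I_j$ with probability in $(0,2^{-j}\varepsilon/4]$.

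By the last two choices, each nonnull $I_j$ satisfies $\mathrm P(I_j\cap A)>0$ or $\mathrm P(I_j)\ge p$. By Lemma 2.1, we can choose $0<r\le\min\{1,\delta\}$ with

$$
\eta(r)<\min\{\varepsilon p,\ \varepsilon\delta/M_0\}.
$$

Let $0<d(x)\le r$ and write $W:=\Delta^{\varepsilon,A}(x)$. Then $\mathrm E[W_-]\le\eta(r)$. There are three cases.

*Case 1: $Q(x)=\infty$ with positive probability.* Since $D(\omega)$ is closed, some $I_j$ with $x\in B_j$ is nonnull. On this event $\Delta(x)=\infty$. Thus $\mathrm E[W_+]$ is infinite or at least $\varepsilon p$, and $\mathrm E[W]>0$.

*Case 2: $Q(x)<\infty$ a.s. and $v(x)>v^*+\delta$.* Off $A$ we have $\Delta(x)\le Q(x)\le M_0$ a.s. Therefore $W_+\ge(\varepsilon/M_0)\Delta(x)_+$ a.s. on all of $\Omega$. It follows that $\mathrm E[W_+]\ge\varepsilon\delta/M_0$, and $\mathrm E[W]>0$.

*Case 3: $x\in X_\delta$.* We have $W\ge W':=\Delta^{\varepsilon/4,A'}(x)$ and $0\le \mathrm E[W']<\infty$. The inequality $W\ge W'$ is strict wherever $W'\ne\Delta(x)$. If that event is nonnull, then $\mathrm E[W]>0$. Otherwise $\mathrm E[W]\ge v(x)-v^*>0$. □

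*Proof of Theorem 3.1.* We begin with claim 1. Apply Lemma 3.2 with $\varepsilon=2^{-k}$, $k\ge1$, to obtain events $A_k$ and radii $r_k$, which we may take to decrease to zero. Put $A_0:=\Omega$ and $r_0:=\infty$.

For $y\notin X^*$, let $k=k(y)$ be the largest index with $d(y)\le r_k$. Then $\mathrm E[\Delta^{2^{-k},A_k}(y)]>0$; for $k=0$ this just says that $v(y)>v^*$. By monotone convergence there is a finite $R_y\ge0$ such that

$$
c_y:=Q(\pi(y))+2^{-k}+R_y\mathbf 1_{A_k}
$$

satisfies $\mathrm E[\min\{Q(y),c_y\}]>v^*$. By lower semicontinuity and monotone convergence, there is an open ball $U_y$ centered at $y$, of radius less than $d(y)/2$, such that

$$
a_y:=\min\Big\{\inf_{x\in U_y}Q(x),\ c_y\Big\}
$$

satisfies $v^*<\mathrm E[a_y]<\infty$.

Take a countable, locally finite partition of unity $\{\varphi_j\}$ on $\mathbb R^n\setminus X^*$ with $\operatorname{supp}\varphi_j\subset U_{y_j}$, and define

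$$
q(x,\omega):=\begin{cases}Q(x,\omega),&x\in X^*,\\ \sum_j\varphi_j(x)\,a_{y_j}(\omega),&x\notin X^*.\end{cases}
$$

Then $0\le q\le Q$, and $v^*\le\mathrm E[q(x)]<\infty$ for every $x$.

We claim that $q(\cdot,\omega)$ is continuous for almost every $\omega$. By (C1) and the Borel–Cantelli lemma, it suffices to consider $\omega$ that belongs to only finitely many $A_k$ and for which $Q(\cdot,\omega)$ is finite and continuous on $X^*$. Only the limit $x\to x^*\in X^*$ with $x\notin X^*$ needs attention.

If $x\in U_y$, then $d(y)<2d(x)$. Hence, uniformly over such $y$, the balls $U_y$ shrink to $x^*$, while $\pi(y)\to x^*$ and $k(y)\to\infty$. Consequently,

$$
c_y(\omega)\to Q(x^*,\omega),\qquad \liminf\ \inf_{U_y}Q(\cdot,\omega)\ge Q(x^*,\omega).
$$

The numbers $a_y(\omega)$ therefore tend uniformly to $Q(x^*,\omega)$, and so does their convex combination $q(x,\omega)$. This proves the claim. On the exceptional null set, put $q:=0$.

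Now let $\rho(x,\xi,\omega):=\min\{1,\operatorname{dist}((x,\xi),\mathcal F_\omega)\}$ and

$$
G:=\rho+(q-f)_+.
$$

On $\mathcal F_\omega$ we have $f\ge Q\ge q$, so $G$ is a penalty. On $\mathcal Z(\omega)$ we have $G\le1+q$, so its expectation is finite. For $\mu\ge1$,

$$
f+\mu G\ge q+\rho.
$$

Thus the objective of $(\mathcal P_\mu)$ is at least $v^*$, and strictly larger at points that are infeasible for $(\mathcal P)$. At feasible points of $(\mathcal P)$ the two objectives agree. Claim 1 follows.

For claim 2, let $G$ be exact with parameter $\mu$, and put

$$
q(x,\omega):=\min_{\xi\in\mathcal Z_x(\omega)}\,[f(x,\xi,\omega)+\mu G(x,\xi,\omega)].\tag{2}
$$

The closed domain of $x\mapsto\mathcal Z_x(\omega)$ almost surely contains a fixed countable dense subset of $\operatorname{dom}v$, and hence all of $\operatorname{dom}v$. By regularity, $q$ is Carathéodory there, after modification on a null set. Since $G$ vanishes on $\mathcal F_\omega$, we have $q\le Q$. For $x\in\operatorname{dom}v$, a measurable minimizer in (2) gives a feasible point of $(\mathcal P_\mu)$, so $\mathrm E[q(x)]\ge v^*$. Lemma 3.1 completes the proof. □

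**Remark 3.1.** Let $\mathcal Z$ be measurable and compact-valued, and let $G_0$ be any penalty. If an exact penalty $G$ exists, then so does one of the form $w(\omega)\psi(G_0)$.

Indeed, let $\Psi(t,\omega)$ be the maximum of $G$ over $\mathcal Z(\omega)\cap\{G_0\le t\}$. By compactness it tends to zero a.s. as $t\to0$. Choose $\infty=t_0>t_1>\cdots\to0$ with $\mathrm P(\Psi(t_k)>2^{-k})\le2^{-k}$, and a continuous increasing $\psi$ with $\psi(t_{k+1})=2^{-k}$. Then $w:=1+\sup_k2^k\Psi(t_k)$ is a.s. finite, and $w\psi(G_0)\ge G$ on $\mathcal Z(\omega)$.

## 4 Application to special classes of problems

Call a sequence $\{x_k\}\subset\operatorname{dom}v$ *optimizing* if $d(x_k)\to0$ and $v(x_k)\to v^*$. For such a sequence, Lemma 2.1 gives

$$
\mathrm E|\Delta(x_k)|\le v(x_k)-v^*+2\eta(d(x_k))\to0.\tag{3}
$$

To verify (C2), it is enough to strengthen (3) to almost sure convergence.

**Lemma 4.1 (Sequential test).** *If $\Delta(x_k)\to0$ a.s. for every optimizing sequence, then (C2) holds.*

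*Proof.* Fix $\varepsilon>0$. Among countable unions of the events $\{\Delta(x)>\varepsilon\}$, $x\in X_{1/k}$, choose one, $V_k$, of maximal probability. It contains each of these events up to a null set. If $\mathrm P(V_k)\le\varepsilon$ for some $k$, then (C2) holds with $A=V_k$ and $\delta=1/k$, its left-hand side being zero.

Otherwise, for every $k$, finitely many points of $X_{1/k}$ give a union of probability greater than $\varepsilon$. Listing these finite sets consecutively produces an optimizing sequence. Along it, $\Delta>\varepsilon$ infinitely often with probability at least $\varepsilon$, a contradiction. □

**Proposition 4.1.** *Under (A1)–(A3), an exact penalty exists in each of the following cases:*

1. *$Q(\cdot,\omega)$ is continuous relative to $D(\omega)$ for almost every $\omega$; in particular, if the lower-level problem has at most one solution, or if $f$ does not depend on $\xi$;*
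2. *$\mathrm P$ is purely atomic;*
3. *$Q(\cdot,\omega)$ is convex for almost every $\omega$.*

*Proof.* In case 1, let $\{x_k\}$ be optimizing. The closed set $D(\omega)$ almost surely contains a countable dense subset of the compact set $X^*\cup\{x_k\}$, and hence all of it. On this set $Q(\cdot,\omega)$ is uniformly continuous. This gives (C1) and the hypothesis of Lemma 4.1. A unique lower-level solution is continuous on $D(\omega)$ by (A1), which explains the first special case; the second is immediate.

In case 2, the l.s.c. function $Q(\cdot,\omega)$ is determined by its infima over rational balls. It therefore equals one fixed function almost everywhere on each atom. Since $L^1$ convergence implies almost sure convergence on a purely atomic space, Lemma 2.1 gives (C1), and (3) gives the hypothesis of Lemma 4.1.

In case 3, we use Theorem 7.47 in Ref. 15: if $Q$ is a convex normal integrand whose expectation $v$ is proper and has a domain with nonempty interior, then

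$$
\partial v(x)=\mathrm E[\partial Q(x)]+N_{\operatorname{dom}v}(x),\qquad x\in\operatorname{dom}v.
$$

Apply it within the affine hull of $\operatorname{dom}v$, at some $x^*\in X^*$. We obtain an integrable selection $s(\omega)$ of subgradients relative to that hull, with $\mathrm E[s]^T(x-x^*)\ge0$ on $\operatorname{dom}v$. Lemma 3.1 applies to $q(x,\omega):=Q(x^*,\omega)+s(\omega)^T(x-x^*)$.

In each case Theorem 3.1 gives the result. □

**Remark 4.1.** The form (1) of $\mathcal S$ has played no role, so any constraint that is to be penalized may be included in $\mathcal S$. In this way, case 1 covers Example 5.1 in Ref. 1. That example minimizes $(x-1/2)^2$ over $[0,1]$ subject to $x\le\omega$ a.s., with $\omega$ uniform on $[0,1]$. An explicit exact penalty is $(x-\omega)_+/\max\{x,\omega\}$ for $\omega>0$. Its expectation is $x/2$, so $\mu=2$ suffices.

Case 1 also covers the minimum-weight truss problem of section 4 in Ref. 1, under the hypotheses of Proposition 4.1 there. The weight does not depend on the bar forces. Closedness is proved in Ref. 1, the stress constraints give the boundedness in (A1), and measurability follows because the constraints are semialgebraic in the design, forces and load.

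Averaging can make $v$ continuous even when the scenario costs jump (cf. Ref. 16). The next theorem shows that this is precisely what prevents exact penalization for some upper-level cost.

**Theorem 4.1 (All upper-level costs).** *Assume (A1)–(A3), let $\mathcal Z$ be regular, and let $\operatorname{dom}v$ be bounded. The following are equivalent:*

1. *for every bounded continuous $h:\mathbb R^n\to\mathbb R$, the problem with objective $f+h(x)$ has an exact penalty;*
2. *for every compact $K$ such that $v|_K$ is finite and continuous, $Q(\cdot,\omega)|_K$ is finite and continuous for almost every $\omega$.*

*Proof.* Statement 2 and the standing assumptions are preserved by adding $h$. Apply statement 2 to $K=X^*$, and to $K=X^*\cup\{x_k\}$ for each optimizing sequence. This gives (C1) and the hypothesis of Lemma 4.1, and hence statement 1.

Conversely, let $K\neq\emptyset$ be as in statement 2, and let $u$ be a bounded continuous extension of $v|_K$. The function $(u-v)_+$ is bounded, upper semicontinuous, and zero on $K$. Hence

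$$
\theta_0(r):=\sup\{(u-v)_+(x)\mid\operatorname{dist}(x,K)\le r\}
$$

is nondecreasing and tends to zero with $r$. It has the bounded continuous majorant $\theta(r):=r^{-1}\int_r^{2r}\theta_0$, with $\theta(0):=0$. For $h:=\theta(\operatorname{dist}(\cdot,K))-u$ we have $v+h\ge0$, with equality on $K$. Thus $K$ consists of optimal decisions for the modified problem, and (C1) gives statement 2. □

If $T$ is affine and the constraints are linear in $(x,\xi)$, then $\mathcal F_\omega$ is a finite union of polyhedra. For such problems we can say more.

**Theorem 4.2 (Polyhedral problems).** *Assume (A1)–(A3). Let $X^*$ be finite, and let each $\mathcal F_\omega$ be a finite union of convex polyhedra. An exact penalty exists if either*

1. *$n\le2$, or*
2. *$\mathcal F_\omega=\bigcup_{i=1}^N\{(x,\xi)\mid M_ix+M_i'\xi\le b_i(\omega)\}$, where $N$ and the matrices are not random.*

*Proof.* Condition (C1) is immediate. We verify the hypothesis of Lemma 4.1. After splitting an optimizing sequence into finitely many parts and discarding terms, we may assume that $x_k\to x^*$, $\pi(x_k)=x^*$ and $x_k\ne x^*$.

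Fix $\omega$ with $Q(x^*,\omega)<\infty$. Let $D_i$ be the projection of the $i$th polyhedron on $\mathbb R^n$, and let $Q_i(x)$ be the minimum of $f$ over its slice at $x$. The slices are compact and Hausdorff Lipschitz on $D_i$ (Ref. 12), so $Q_i$ is continuous on the polyhedron $D_i$.

Consider the $D_i$ that contain $x^*$ and satisfy $Q_i(x^*)=Q(x^*,\omega)$. Near $x^*$ their union coincides with $x^*+C(\omega)$, where $C(\omega)$ is the union of their tangent cones. Put

$$
J(\omega):=\{k\mid x_k-x^*\notin C(\omega)\}.
$$

Along indices outside $J(\omega)$ we have $\Delta(x_k,\omega)\to0$. Along $J(\omega)$, if it is infinite, we have $\liminf\Delta(x_k,\omega)>0$. We must therefore show that $J(\omega)$ is a.s. finite.

By (3), every fixed infinite index set $J$ has a subsequence along which $\Delta(x_k)\to0$ a.s. Hence $J\subset J(\omega)$ only on a null set. It suffices to find a countable family $\mathcal J$ of infinite index sets such that every infinite $J(\omega)$ contains a member of $\mathcal J$.

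In case 2, Fourier–Motzkin elimination describes each $D_i$ with a nonrandom matrix. So there are only finitely many possible cones $C(\omega)$, and we let $\mathcal J$ consist of the infinite sets $J(\omega)$ that occur. The same choice works for $n=1$.

For $n=2$, let $\alpha_k\in[0,2\pi)$ be the polar angle of $x_k-x^*$. Let $J_{ij}$ be the set of $k$ such that $\alpha_k$ lies between $\alpha_i$ and $\alpha_j$, endpoints included, and put

$$
J_i^\pm:=\{j\mid \pm(\alpha_j-\alpha_i)\ge0\ \text{ and }J_{ij}\text{ is finite}\}.
$$

Let $\mathcal J$ consist of the infinite sets among the $J_{ij}$ and $J_i^\pm$.

The angles of directions outside $C(\omega)$ form finitely many intervals. If $J(\omega)$ is infinite, one such interval $I$ contains $\alpha_k$ for infinitely many $k$. If $J_{ij}$ is infinite for some $\alpha_i,\alpha_j\in I$, we are done, since $J_{ij}\subset J(\omega)$.

Otherwise fix $\alpha_i\in I$. By symmetry, we may assume that infinitely many $j$ satisfy $\alpha_i\le\alpha_j\in I$. All these indices belong to $J_i^+$. No other index does, because $J_{ij}$ is infinite when $\alpha_j$ lies to the right of $I$. Thus $J_i^+$ is infinite and contained in $J(\omega)$. □

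## 5 Problems without exact penalties

In this section $\Omega=[0,1]$ with Lebesgue measure. The first example shows that Theorem 4.2 needs $X^*$ to be finite.

**Example 5.1.** *Let $n=m=1$, $\mathcal Z=[0,1]^2$, $\mathcal Y=[0,1]$, $T=x-\omega$ and $f=x+\xi$. Then $Q(x,\omega)=x+\mathbf 1_{\{x<\omega\}}$ and $v=1$ on $[0,1]$. Condition (C1) fails, so no penalty is exact.*

This example can be placed on the nonatomic part of any probability space, with $f=0$ and $T=0$ elsewhere. By Proposition 4.1, *every problem satisfying (A1)–(A3) on a given space has an exact penalty if and only if the space is purely atomic.*

Example 5.1 relies on a continuum of optimal decisions. The main example has only one, and it persists under perturbations of the upper-level cost. Let $x=(a,b,t)$ and

$$
\begin{aligned}
\mathcal Y&:=\{\xi\in\mathbb R^2\mid\xi\ge0,\ \xi_1+\xi_2\le1\},\\
T(x,\xi,\omega)&:=(\omega t-a,\ b-\omega t),\\
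\mathcal Z(\omega)&:=\{x\mid0\le a\le b\le t\le1,\ \ b-a\ge2\omega t-\omega^2\}\times\mathcal Y,\\
f(x,\xi,\omega)&:=1-\xi_1-\xi_2-t/2+h(x).
\end{aligned}\tag{4}
$$

The lower-level problem minimizes $T_1\xi_1+T_2\xi_2$ over the triangle with vertices $0,e_1,e_2$. For $h=0$, problem (4) is a stochastic bilevel linear program. Its gap function is

$$
G_0:=T_1\xi_1+T_2\xi_2-\min\{0,T_1,T_2\}.
$$

The construction uses the familiar sliding intervals whose indicators converge in the mean but not almost surely.

**Theorem 5.1 (A linear problem).** *In (4), let $h(0)=0$, and let $h$ be Lipschitz in the maximum norm with constant $L<1/2$.*

1. *We have $X^*=\{0\}$, $v^*=0$ and $v(x)\ge(1/2-L)\|x\|_\infty$.*
2. *If $\mathrm P$ is replaced by any finitely supported probability measure on $[0,1]$, then $G_0$ is exact.*
3. *For every penalty and every $\mu\ge0$, the objective of $(\mathcal P_\mu)$ is nonnegative when $x=0$, but negative at feasible points with $x$ arbitrarily close to $0$. In particular, no penalty is exact.*
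4. *Let $h=0$. If a penalty is Lipschitz in $x$ on $[0,1]^3\times\mathcal Y$ for almost every $\omega$, then $\operatorname{val}(\mathcal P_\mu)\le-c\mu^{-1/2}$ for some $c>0$ and all $\mu\ge1$. The gap function attains this order: for $G_0$, $\operatorname{val}(\mathcal P_\mu)\ge-\frac12\mu^{-1/2}$.*

*Proof.* *Claim 1.* The upper-level constraints on $x$ hold a.s. exactly when $0\le a\le b\le t\le1$ and $b-a\ge t^2$. For such $x$ we have $\|x\|_\infty=t$.

If $a<\omega t<b$, both components of $T$ are positive, so $0$ is the only lower-level solution. Otherwise $e_1$ or $e_2$ is a solution. Thus

$$
Q(x,\omega)=\mathbf 1_{\{a<\omega t<b\}}-t/2+h(x).
$$

Hence $v(0)=0$, and for $t>0$,

$$
v(x)=(b-a)/t-t/2+h(x)\ge(1/2-L)t.
$$

*Claim 2.* This is the usual argument for linear bilevel programs (cf. Ref. 4). With finitely many scenarios, $x$ ranges over a polytope. The function $f+\mu G_0$ is affine in $\xi$, so we may assign a vertex of $\mathcal Y$ to each scenario.

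For each of the finitely many assignments, $\mathrm E[f]$ is Lipschitz in $x$, and $\mathrm E[G_0]$ is nonnegative, convex and piecewise affine. If $\mathrm E[G_0]$ has no zero on the polytope, it is bounded away from zero. Otherwise, by Hoffman's error bound (Ref. 17), it dominates a positive multiple of the distance to its zero set in the polytope. In both cases the penalized objective is at least the unpenalized optimal value for large $\mu$.

*Claim 3.* At $x=0$ both $f$ and $G$ are nonnegative. Also $(0,e_1)\in\mathcal F_\omega$, so $G(0,e_1,\omega)=0$ a.s. By continuity and dominated convergence,

$$
g(t):=\mathrm E\Big[\min\Big\{1,\ \mu\max_{\|x\|_\infty\le t}G(x,e_1,\omega)\Big\}\Big]\to0\qquad\text{as }t\to0.
$$

For $t=1/N$ and $j=1,\dots,N$, put

$$
x^j:=\big((j-1)t^2,\ jt^2,\ t\big),\qquad H_j:=\big((j-1)t,\ jt\big).
$$

Each $x^j$ satisfies the upper-level constraints. For $\omega\notin H_j$, let $\boldsymbol\xi(\omega)\in\{e_1,e_2\}$ solve the lower-level problem. For $\omega\in H_j$, take whichever of $0$ and $e_1$ has the smaller penalized cost. The resulting objective value is

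$$
-t/2+h(x^j)+\mathrm E\big[\mathbf 1_{H_j}\min\{1,\mu G(x^j,e_1,\omega)\}\big].\tag{5}
$$

The intervals $H_j$ are disjoint, so the average of (5) over $j$ is at most $-t\,(1/2-L-g(t))$. This is negative for every large $N$.

*Claim 4.* Let $\Lambda(\omega)$ be the Lipschitz constant of $G(\cdot,e_1,\omega)$ on $[0,1]^3$. For $N\ge2$, $j<N$ and $\omega\in H_j$, put $x':=(\omega t,\ \omega t+t^2,\ t)$. Then $(x',e_1)\in\mathcal F_\omega$ and $\|x'-x^j\|_\infty\le t^2$. Hence $G(x^j,e_1,\omega)\le\Lambda(\omega)t^2$ a.s. on $H_j$. Averaging (5) over $j<N$ gives

$$
\operatorname{val}(\mathcal P_\mu)\le-t/2+2t\,\mathrm E[\min\{1,\mu\Lambda t^2\}].
$$

Choose $\gamma>0$ with $\mathrm E[\min\{1,\gamma\Lambda\}]\le1/8$, and take $N:=\max\{2,\lceil\sqrt{\mu/\gamma}\,\rceil\}$. Then $\operatorname{val}(\mathcal P_\mu)\le-1/(4N)$, which proves the first bound.

For $G_0$, consider a feasible $x$ with $t>0$, and let $H:=(a/t,b/t)$. This interval has length at least $t$. Minimizing over the three vertices shows that

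$$
f+\mu G_0\ge-t/2+\mathbf 1_H(\omega)\min\{1,\ \mu t\operatorname{dist}(\omega,\partial H)\}.
$$

The expectation is therefore at least $\max\{-t/2,\ t/2-1/(\mu t)\}$. Use the first term when $t\le\mu^{-1/2}$ and the second otherwise. Each gives the bound $-\frac12\mu^{-1/2}$. □

By Theorem 4.2, no polyhedral example with a unique optimal upper-level decision can have fewer upper-level variables, or randomness only in its right-hand sides.

**Remark 5.1.** The obstruction also applies to other continuous relaxations. Suppose that a Carathéodory function $\Phi$ satisfies $\Phi\le f$ on $\mathcal F_\omega$, as the usual augmented Lagrangians do for any measurable multipliers. If minimizing $\mathrm E[\Phi]$ under the constraints $\mathcal Z$ gave the value $v^*$, then $G_0+(\Phi-f)_+$ would be an exact penalty for (4). So no such relaxation is exact.

Without polyhedrality, one upper-level variable is enough, and the failure can occur for a whole class of objectives. The construction uses the absence of a uniform rate in the Lebesgue density theorem (cf. Ref. 18).

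**Theorem 5.2 (A smooth problem).** *There is a function $\phi\in C^\infty(\mathbb R)$ with the following property. Let $n=m=1$, $\mathcal Z=[0,1]^2$, $\mathcal Y=[0,1]$ and $T=-\phi(x+\omega)$. If $f$ is Lipschitz on $[0,1]^3$ and strictly increasing in $\xi$, then $(\mathcal P)$ has no exact penalty.*

*Proof.* Let

$$
O_j:=\{u\in\mathbb R\mid\operatorname{dist}(4^ju,\mathbb Z)<2^{-j-2}\},\qquad O:=\bigcup_{j\ge1}O_j.
$$

The set $O_j$ has period $4^{-j}$ and density $2^{-j-1}$. Thus $O$ occupies at most half of any unit interval. Since $O$ is open, there is a smooth $\phi\ge0$ with $\{\phi>0\}=O$.

The lower-level solution set is $\{1\}$ if $x+\omega\in O$, and $[0,1]$ otherwise. Therefore

$$
Q(x,\omega)=f(x,0,\omega)+\kappa(x,\omega)\mathbf 1_O(x+\omega),
$$

where $\kappa(x,\omega):=f(x,1,\omega)-f(x,0,\omega)$ is bounded below by some $\kappa_0>0$. The expectation of the last term is $\int_x^{x+1}\kappa(x,u-x)\mathbf 1_O(u)\,du$. Hence $v$ is Lipschitz on $[0,1]$, with some constant $L$.

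Suppose that an exact penalty exists. Define $q$ by (2), and fix $x^*\in X^*$. By Lemma 3.1, $q(x^*,\omega)=f(x^*,0,\omega)$ almost surely on the event $\{x^*+\omega\notin O\}$, whose probability is at least $1/2$. By continuity, there are $\delta>0$ and an event $H$ with $\mathrm P(H)\ge1/4$ such that

$$
q(x,\omega)\le f(x,0,\omega)+\kappa_0/2\qquad\text{for }\omega\in H,\ x\in[0,1],\ |x-x^*|\le\delta.
$$

Together with $q\le Q$, this gives, for these $x$,

$$
v^*\le\mathrm E[q(x)]\le v^*+L|x-x^*|-\frac{\kappa_0}{2}\,\mathrm P\{\omega\in H\mid x+\omega\in O_j\}.
$$

Average over an interval in $[0,1]$ of length $4^{-j}\le\delta$ with endpoint $x^*$. By Fubini's theorem and the periodicity of $O_j$,

$$
0\le L\,4^{-j}-\kappa_0\,2^{-j-4}.
$$

This is false for large $j$. □

## 6 Concluding remarks

Ref. 1 attributes the loss of exactness to the upper-level variables that couple the scenarios. Under (A1)–(A3), coupling and almost sure constraints alone never exclude an exact penalty, by Proposition 4.1. An obstruction requires the scenario cost to jump within its domain, and hence requires multiple lower-level solutions. Since every discrete distribution admits an exact penalty, the obstruction cannot be detected by asking whether individual discretizations admit one.

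The positive results are existence statements. The penalty in Theorem 3.1 is built from $Q$ and $X^*$, and we do not claim that it can be computed efficiently. The negative results concern expectations of functions continuous in the decisions, which is the class used in Ref. 1. They do not exclude discontinuous penalties, or nonadditive ones such as a nonlinear function of the expected residual. For problem (4), an exact method based on penalization has to leave the class of Ref. 1 in some such way.
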